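# Inner iteration complexity of the projective and alternating direction methods of multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projective method of multipliers and the ADMM when one subproblem is replaced by a fixed number of warm-started conjugate gradient steps, with no error control. For problems with a strongly convex quadratic term we determine, up to constant factors, the number of steps that is necessary and sufficient for convergence, and we identify its leading term as the strong convexity vanishes. For denoising problems this number is of the order of the square root of the condition number, with no logarithmic factor. We also prove that the ADMM with a single step converges linearly for TV denoising when the penalty is at most one.

## 1. Introduction

Many variational models in imaging, among them TV denoising, have the form
$$\min_{u,v}\ \{f(u)+g(v)\ :\ Mu+Cv=d\},\tag{1}$$
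where $f,g$ are proper closed convex functions on Euclidean spaces and $M,C$ are linear operators. The *Alternating Direction Method of Multipliers* (ADMM) treats $f$ and $g$ in separate subproblems. So does the *Projective Method of Multipliers* (PMM), which Pentón Machado [15] derived from the projective splitting of Eckstein and Svaiter [7].

When $f$ is quadratic with Hessian $Q$, the $u$-subproblem is a linear system with matrix $H=Q+\lambda M^*M$, where $\lambda$ is the penalty. In practice one often runs a fixed number $m$ of conjugate gradient (CG) steps on it, starting from the previous iterate. Following an observation of Goldstein and Osher [9], it is reported in [15] that both methods denoise images well even with $m=1$.

The standard theory of inexact methods does not explain this. It either assumes summable errors [6], or tests a relative error and adds a correction step [1]. Suitable symmetric stationary solvers can be absorbed into a proximal term [3], but CG depends nonlinearly on its input.

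Bounded numbers of inner steps have been justified by Yue, Yang, Wang and Yuan [18] and by Glowinski, Song, Yuan and Yue [8], which are the works closest to ours. See also Liu, Xu and Yin [13] and, for the augmented Lagrangian method, Cipolla and Gondzio [5]. Suppose that $Q\succeq\mu I$ and $\ell I\preceq H\preceq LI$, and put $\kappa=L/\ell$. Arguments of the kind used in [8, 18] require the inner error to contract by a factor that vanishes with $\mu/L$. They lead to $m$ of order $\sqrt\kappa\log(L/\mu)$ and give no lower bound.

Our goal is to find the true number of steps. Let $m^*$ be the smallest budget from which convergence is guaranteed on this class of problems. For the ADMM, and for the PMM with $\lambda=1$ and relaxation $\rho<4/3$, we prove in Theorem 4.1 that
$$m^*=\frac{\log(\ell/\mu)}{2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}+\mathcal O(\sqrt\kappa)\qquad\text{and}\qquad m^*\ge c\sqrt\kappa .$$
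The logarithm involves the *smallest* eigenvalue of $H$. In denoising $\ell=\mu$, so the logarithm disappears and $m^*\asymp\sqrt\kappa$.

The upper bound comes from a relative error condition that needs no correction step and whose tolerance is independent of the data. For the ADMM it applies to every strongly convex $f$. A separate argument shows that one CG step is enough for the ADMM when $L\le9\mu$, which includes the TV problems of [15].

Section 2 collects facts on duality and on CG. Section 3 states the methods and proves their convergence. Section 4 proves the matching lower bound and derives convergence rates. Section 5 discusses applications and the cases left open.

### 1.1. Notation

We write $M^*$ for the adjoint of $M$, $\|u\|_H^2=\langle u,Hu\rangle$, and $\partial_\epsilon f$ for the $\epsilon$-subdifferential. The Chebyshev polynomial of degree $m$ is $T_m$. For $0<\ell<L$ we put
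$$\varsigma=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge\frac2{\sqrt\kappa},\qquad\text{so that}\qquad T_m\Big(\frac{L+\ell}{L-\ell}\Big)=\cosh(m\varsigma).$$
The letter $c$ denotes positive constants that do not depend on the iteration index.

## 2. Preliminaries

### 2.1. Lagrangian duality

We take $\lambda=1$ throughout. For the ADMM this loses nothing, since a penalty $\lambda$ amounts to multiplying the constraint by $\sqrt\lambda$. For the PMM it is the value used in all the experiments of [15]. We assume the following.

- **(A.1)** There is a *KKT point* $(u^*,v^*,z^*)$, that is, $Mu^*+Cv^*=d$, $-M^*z^*\in\partial f(u^*)$ and $-C^*z^*\in\partial g(v^*)$.
- **(A.2)** The function $f$ is $\mu$-strongly convex, with $\mu>0$.
- **(A.3)** The function $v\mapsto g(v)+\frac12\|Cv-p\|^2$ has a minimizer for every $p$.

By A.2, $u^*$ is unique. For $\mu\le\ell<L$, we denote by $\mathcal P(\mu,\ell,L)$ the class of such problems in which $f$ is quadratic with Hessian $Q\succeq\mu I$, and $H=Q+M^*M$ satisfies $\ell I\preceq H\preceq LI$.

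**Lemma 2.1.** *Suppose that $-C^*x_k\in\partial g(v_k)$ and $Cv_k\to Cv^*$. If $\bar z$ is a cluster point of $\{x_k\}$ and $-M^*\bar z\in\partial f(u^*)$, then $(u^*,v^*,\bar z)$ is a KKT point.*

*Proof.* The subgradient inequalities at $v_k$ and $v^*$ give, for every $v$,
$$g(v)\ge g(v^*)-\langle z^*,C(v_k-v^*)\rangle-\langle x_k,C(v-v_k)\rangle .$$
Passing to the limit along a subsequence yields $-C^*\bar z\in\partial g(v^*)$. ∎

We also use a standard fact. If nonnegative sequences satisfy $\alpha_k+\beta_k\le\alpha_{k-1}+\epsilon_k$ and $\sum\epsilon_k<\infty$, then $\{\alpha_k\}$ converges and $\sum\beta_k<\infty$.

### 2.2. Generalities on the CG method

Consider a quadratic function with Hessian $H\succ0$, and let $e^0$ be the starting point minus the minimizer. After $m$ CG steps the error is the vector of least $H$-norm of the form $P(H)e^0$, with $\deg P\le m$ and $P(0)=1$. For $m\ge1$, the final gradient is orthogonal to the initial gradient and to the total displacement. The next lemma combines two classical bounds (see [16]).

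**Lemma 2.2.** *If $\ell I\preceq H\preceq LI$ and $m\ge m_1+m_2$, the error $e$ after $m$ steps satisfies*
$$\|e\|_H^2\le\frac{L\,\|e^0\|^2}{(2m_1+1)^2\cosh^2(m_2\varsigma)} .$$

*Proof.* Write $h=L\sin^2\vartheta$ and take
$$P(h)=\frac{\sin((2m_1+1)\vartheta)}{(2m_1+1)\sin\vartheta}\cdot\frac{T_{m_2}\big(\frac{L+\ell-2h}{L-\ell}\big)}{\cosh(m_2\varsigma)} .$$
This is a polynomial in $h$ of degree $m_1+m_2$ with $P(0)=1$. On $[\ell,L]$, the quantity $hP(h)^2$ is at most the stated factor. ∎

For the lower bound we need a plane on which $m$ CG steps can be computed exactly. We use the interpolation idea behind Greenbaum's worst-case analysis [10]. For $0\le\epsilon<1$ define $\Psi_\epsilon:\mathbb R^2\to\mathbb R^2$ by $\Psi_\epsilon(0)=0$ and
$$\Psi_\epsilon(a)=\frac{2a_1a_2}{(1+\epsilon)^2a_2^2+(1-\epsilon)^2a_1^2}\,\big((1+\epsilon)a_2,\ -(1-\epsilon)a_1\big).$$
This map is homogeneous of degree one, and smooth in $(\epsilon,a)$ for $a\ne0$. Hence, for $\epsilon\le\frac12$, it is uniformly Lipschitz and $\Psi_\epsilon(a)=\Psi_0(a)+\mathcal O(\epsilon|a|)$. Moreover $|\Psi_0(a)|\le|a|$.

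**Lemma 2.3.** *Let $m\ge1$ and $\epsilon=1/\cosh(m\varsigma)$. There are a diagonal matrix $H$ of order $m+1$ with spectrum in $[\ell,L]$, and a linear map $E:\mathbb R^2\to\mathbb R^{m+1}$ with $E^*HE=I$, such that $m$ CG steps turn the error $Ea$ into $\epsilon E\Psi_\epsilon(a)$ for every $a$.*

*Proof.* Let $\ell=h_0<\dots<h_m=L$ be the points at which $T_m\big(\frac{L+\ell-2h}{L-\ell}\big)$ takes the values $(-1)^j$, and set $H=\operatorname{diag}(h_j)$. The numbers $l_j=\prod_{i\ne j}h_i/(h_i-h_j)$ have sign $(-1)^j$, and $\sum_jl_jP(h_j)=P(0)$ whenever $\deg P\le m$. Thus $\sum l_j=1$ and $\sum|l_j|=1/\epsilon$, that is,
$$\Lambda_1:=\sum_{j\text{ even}}|l_j|=\frac{1+\epsilon}{2\epsilon},\qquad \Lambda_2:=\sum_{j\text{ odd}}|l_j|=\frac{1-\epsilon}{2\epsilon}.$$
Define $(Ea)_j=\sqrt{|l_j|/(\Lambda_ih_j)}\;a_i$, with $i=1$ for even $j$ and $i=2$ for odd $j$. Then $E^*HE=I$.

If $a_1a_2=0$, then $Ea$ has at most $m$ nonzero coordinates and CG is exact. Otherwise put $y=E(\Lambda_1/a_1,-\Lambda_2/a_2)$. Since $h_jy_j(Ea)_j=l_j$, we have $\langle y,HP(H)Ea\rangle=P(0)$ for $\deg P\le m$. Hence $y$ spans the $H$-orthogonal complement of the $m$ independent vectors $HEa,\dots,H^mEa$. The CG error is the $H$-orthogonal projection of $Ea$ onto this line, namely $y/\|y\|_H^2=\epsilon E\Psi_\epsilon(a)$. ∎

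## 3. The methods with a fixed number of inner steps

In both methods we write $b_k=d-Cv_k$. The $u$-subproblem is the minimization of
$$F_k(u)=f(u)+\tfrac12\|Mu-o_k\|^2$$
for a vector $o_k$ specified below.

**Algorithm (ADMM).** Let $u_0,v_0,z_0$ be given, with $-C^*z_0\in\partial g(v_0)$. For $k=1,2,\dots$

1. Set $o_k=b_{k-1}-z_{k-1}$ and compute an approximate minimizer $u_k$ of $F_k$.
2. Compute $v_k\in\arg\min_v\ g(v)+\frac12\|z_{k-1}+Mu_k+Cv-d\|^2$.
3. Set $z_k=z_{k-1}+Mu_k-b_k$.

Steps 2 and 3 give $-C^*z_k\in\partial g(v_k)$, so the requirement on the starting point holds automatically after one iteration.

**Algorithm (PMM).** Let $u_0$, $z_0$, $w_0\in\operatorname{range}M$ and $\rho\in(0,2)$ be given. For $k=1,2,\dots$

1. Compute $v_k\in\arg\min_v\ g(v)+\frac12\|z_{k-1}+w_{k-1}+Cv-d\|^2$.
2. Set $o_k=b_k-z_{k-1}$ and compute an approximate minimizer $u_k$ of $F_k$.
3. With the convention $0/0=0$, set
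$$\gamma_k=1-\frac{\langle Mu_k-b_k,\,Mu_k-w_{k-1}\rangle}{\|Mu_k-b_k\|^2+\|Mu_k-w_{k-1}\|^2},\qquad t_k=\rho\gamma_k,$$
$$z_k=z_{k-1}+t_k(Mu_k-b_k),\qquad w_k=w_{k-1}+t_k(Mu_k-w_{k-1}).$$

Expanding $\|w_{k-1}-b_k\|^2$ shows that $\gamma_k$ is the step of [15] for $\lambda=1$. Note that $\frac12\le\gamma_k\le\frac32$.

A method runs *with $m$ CG steps* if $u_k$ is the result of $m$ CG steps on $F_k$ started at $u_{k-1}$. It *converges* if $(u_k,Cv_k,z_k)\to(u^*,Cv^*,z^*)$ for some KKT point. Let $\tilde u_k$ be the exact minimizer of $F_k$, and put
$$e_k=u_k-\tilde u_k,\qquad \delta_k=F_k(u_k)-F_k(\tilde u_k).$$
Our error condition is
$$2\delta_k\le\sigma\mu\,\|u_{k-1}-\tilde u_k\|^2\qquad\text{for all }k\ge1.\tag{2}$$
It is never tested. For quadratic $f$ we have $2\delta_k=\|e_k\|_H^2$, and Lemma 2.2 guarantees (2) in advance. Inner accuracy conditions of a similar form are used in [4] to remove logarithms from the accelerated proximal point method.

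### 3.1. Convergence of the ADMM

Define
$$r_k=M\tilde u_k-b_{k-1},\qquad y_k=z_{k-1}+r_k,\qquad p_k=z_k+b_k,\qquad R_k^2=\|r_k\|^2+2\delta_k .$$
Then $-M^*y_k\in\partial f(\tilde u_k)$ and $p_k-p_{k-1}=Mu_k-b_{k-1}=r_k+Me_k$. Also
$$\delta_k=f(u_k)-f(\tilde u_k)+\langle y_k,Me_k\rangle+\tfrac12\|Me_k\|^2,$$
from which we get
$$\mu\|e_k\|^2+\|Me_k\|^2\le2\delta_k,\qquad -M^*y_k\in\partial_{\delta_k}f(u_k).\tag{3}$$

For the exact ADMM, $\|r_k\|$ is nonincreasing (see He and Yuan [11]). The next lemma shows that an inexact step raises $\|r_k\|^2$ by at most $2\delta_k$, and that strong convexity pays for the next warm start.

**Lemma 3.1.** *For all $k\ge1$,*
$$\|r_{k+1}\|^2+\tfrac23\mu\|u_k-\tilde u_{k+1}\|^2\le\|r_k\|^2+2\delta_k .$$

*Proof.* Put $\Delta r=r_{k+1}-r_k$ and $\Delta u=\tilde u_{k+1}-\tilde u_k$. We have
$$y_{k+1}-y_k=z_k-z_{k-1}+\Delta r,\qquad M\Delta u=b_k-b_{k-1}+\Delta r .$$
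Monotonicity of $\partial g$ gives $\langle z_k-z_{k-1},b_k-b_{k-1}\rangle\ge0$. By strong monotonicity of $\partial f$,
$$\begin{aligned}-2\mu\|\Delta u\|^2&\ge2\langle y_{k+1}-y_k,M\Delta u\rangle\ge2\langle r_k+Me_k,\Delta r\rangle+2\|\Delta r\|^2\\&=\|r_{k+1}\|^2-\|r_k\|^2+\|\Delta r+Me_k\|^2-\|Me_k\|^2 .\end{aligned}$$
Together with (3), this yields
$$\|r_{k+1}\|^2+\mu\big(\|e_k\|^2+2\|\Delta u\|^2\big)\le\|r_k\|^2+2\delta_k .$$
Finally, $\|e_k\|^2+2\|\Delta u\|^2\ge\frac23\|e_k-\Delta u\|^2$ and $e_k-\Delta u=u_k-\tilde u_{k+1}$. ∎

**Lemma 3.2.** *For every KKT point, with $p^*=z^*+Mu^*$, we have*
$$\|p_k-p^*\|^2+\tfrac12\big(R_k^2+\mu\|u_k-u^*\|^2\big)\le\|p_{k-1}-p^*\|^2+\Big(5+\frac{4\|M\|^2}\mu\Big)\delta_k .\tag{4}$$
*If $\sum\delta_k<\infty$, then $\sum(R_k^2+\|u_k-u^*\|^2)<\infty$ and the ADMM converges.*

*Proof.* Put $\hat u=u_k-u^*$ and $a=p_k-p_{k-1}=M\hat u-(b_{k-1}-Mu^*)$. We have $p_k-p^*=z_{k-1}-z^*+M\hat u$ and $\langle z_{k-1}-z^*,b_{k-1}-Mu^*\rangle\ge0$. Therefore
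$$\langle p_k-p^*,a\rangle\le\langle z_{k-1}-z^*+a,M\hat u\rangle=\langle y_k-z^*,M\hat u\rangle+\langle Me_k,M\hat u\rangle .$$
The inclusion in (3) and strong convexity at $u^*$ give $\langle y_k-z^*,M\hat u\rangle\le\delta_k-\frac\mu2\|\hat u\|^2$. Hence
$$\|p_k-p^*\|^2+\|a\|^2+\mu\|\hat u\|^2\le\|p_{k-1}-p^*\|^2+2\delta_k+2\langle Me_k,M\hat u\rangle .$$
By (3), the last term is at most $\frac\mu2\|\hat u\|^2+4\|M\|^2\delta_k/\mu$. Also $\|a\|^2\ge\frac12\|r_k\|^2-\|Me_k\|^2\ge\frac12R_k^2-3\delta_k$. This proves (4).

Suppose that $\sum\delta_k<\infty$. Then (4) gives the stated summability, and $\|p_k-p^*\|$ converges for every KKT point. Thus $u_k,\tilde u_k\to u^*$, $b_k\to Mu^*$, and $\{z_k\}$ is bounded. A cluster point $\bar z$ of $\{z_k\}$ is also one of $\{y_k\}$, so $-M^*\bar z\in\partial f(u^*)$. By Lemma 2.1, $(u^*,v^*,\bar z)$ is a KKT point. The convergent sequence $\|p_k-\bar z-Mu^*\|$ has a subsequence tending to zero, whence $z_k\to\bar z$. ∎

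**Theorem 3.1.** *If (2) holds with $\sigma<2/3$, then the ADMM converges. Moreover, $\{R_k\}$ is nonincreasing and*
$$\sum_{k\ge j}\delta_k\le \frac{R_j^2}{2-3\sigma}\qquad\text{for all }j\ge1 .$$

*Proof.* Lemma 3.1 and (2) give
$$R_{k+1}^2\le R_k^2-(\tfrac23-\sigma)\mu\|u_k-\tilde u_{k+1}\|^2 .$$
Summing and using (2) again, we obtain $\sum_{k>j}2\delta_k\le\frac{3\sigma}{2-3\sigma}R_j^2$. Add $2\delta_j\le R_j^2$ and apply Lemma 3.2. ∎

By Lemma 2.2, the ADMM with $m$ CG steps therefore converges whenever
$$L<\tfrac23(2m+1)^2\mu.\tag{5}$$
For $m=1$ this reads $L<6\mu$, while the TV problems of [15] require $L=9\mu$. To reach that value we treat the orthogonality relations of CG as quadratic constraints in the frequency domain, in the manner of [12, 14].

**Theorem 3.2.** *Let $f$ be quadratic, with $Q\succeq\mu I$ and $H\preceq9\mu I$. Then the ADMM with $m$ CG steps converges for every $m\ge1$, and*
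$$\sum_{k\ge j}\delta_k\le c\big(\|r_j\|^2+\|u_{j-1}-\tilde u_j\|^2\big)\qquad\text{for all }j\ge1.\tag{6}$$

*Proof.* The method can be restarted at any iteration. By Lemma 3.2, it is therefore enough to prove (6) for $j=1$, with $c$ independent of the starting point.

*Reductions.* Rescaling $u$, we take $\mu=1$. We may also take $Q=I$. Indeed, put $B=(Q-I)^{1/2}$, subtract $\frac12\|Bu\|^2$ from $f$, add $\frac12\|v'\|^2$ to $g$, and append the constraint $Bu-v'=0$ with multiplier $z'$. Start from $v_0'=z_0'=B\tilde u_1$. Then $v_k'=z_k'$ for all $k$, so $F_k$, $u_k$, $H$ and $\|r_1\|$ are unchanged. Thus we assume $H=I+M^*M$ and $M^*M\preceq8I$.

Fix $N$ and modify the run by solving the subproblems exactly for $k>N$. It suffices to prove (6) for this run with $c$ independent of $N$. Define
$$U_k=u_k-u_{k-1},\qquad s_k=\nabla F_k(u_{k-1})\quad(k\ge1),\qquad Z_k=Mu_k-b_k\quad(k\ge0).$$
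We have $s_k=H(u_{k-1}-\tilde u_k)$ and $Z_k=r_{k+1}+M(u_k-\tilde u_{k+1})$. Hence all three sequences are square summable, by Lemma 3.2.

*A quadratic inequality.* Since $s_k=\nabla f(u_{k-1})+M^*(z_{k-1}+Z_{k-1})$ and $z_k-z_{k-1}=Z_k$,
$$s_{k+1}-s_k=U_k+M^*(2Z_k-Z_{k-1}).\tag{7}$$
Set $U_0=s_1-2M^*Z_0$, and let all terms not yet defined be zero. Then (7) holds for every $k\in\mathbb Z$. Put
$$J_k=14\langle Z_k,\,Z_k-Z_{k-1}-MU_k\rangle+\langle s_k+HU_k,\,s_k+8U_k\rangle .$$
For $k\ge1$ the first term is $-14\langle z_k-z_{k-1},b_k-b_{k-1}\rangle\le0$. The second term vanishes, because $s_k+HU_k=\nabla F_k(u_k)$ is orthogonal to $s_k$ and $U_k$. Consequently
$$\sum_{k\in\mathbb Z}J_k\le J_0\le c\big(\|r_1\|^2+\|u_0-\tilde u_1\|^2\big).$$
Since $He_k=s_k+HU_k$, it remains to bound $\sum J_k$ below by a positive multiple of $\sum(\|s_k\|^2+\|U_k\|^2)$.

*Passage to frequencies.* Take transforms $\hat s=\sum_ks_k\xi^{-k}$ with $|\xi|=1$. Put $D=1-\xi^{-1}$ and $x=|D|^2=2\operatorname{Re}D\in[0,4]$. In an orthonormal eigenbasis of $M^*M$, let $s,U,Y$ be the coordinates of $\hat s,\hat U,M^*\hat Z$ along an eigenvector with eigenvalue $K\in[0,8]$. By (7),
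$$(1+D)Y=(\xi-1)s-U.$$
We have $Y=0$ when $K=0$, and $\|\hat Z\|^2\ge\sum_{K>0}|Y|^2/K$. By Parseval's identity, $\sum J_k$ is at least the mean over $\xi$ of the sum over coordinates of
$$\mathcal J=\frac{7x}K|Y|^2-14\operatorname{Re}(\bar UY)+\operatorname{Re}\big[\overline{(s+(1+K)U)}\,(s+8U)\big],$$
where the first term is absent if $K=0$.

If $K=0$, then $U=(\xi-1)s$ and $\mathcal J=(1+\frac72x)|s|^2\ge|s|^2+|U|^2$.

Let $K>0$. Then $\mathcal J$ is a Hermitian form in $(s,U)$ that depends continuously on $\xi$, and its coefficient of $|s|^2$ is positive. By compactness, we only need its determinant to be positive. For $\xi\ne1$ substitute $U=Da$ and $s=(1-D)a+y$. Then $Y=\xi Dy/(1+D)$ and, since $|1+D|^2=1+2x$,
$$\mathcal J=\Big(1+\frac{15K+7}2x\Big)|a|^2+\operatorname{Re}\Big[\Big(2+(K+7)\bar D-\frac{14x\xi}{1+D}\Big)\bar ay\Big]+\Big(1+\frac{7x^2}{K(1+2x)}\Big)|y|^2 .$$
The substitution multiplies the determinant by $x$. With $\nu=7-K$ we have
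$$4+2(15K+7)x-|2+(K+7)D|^2=-\nu^2x,$$
$$2\operatorname{Re}\big[(2+(K+7)D)\,\xi\,(1+\bar D)\big]=4+(K+11)x-(K+9)x^2 .$$
It follows that the determinant in the variables $(s,U)$ equals $\dfrac{7\psi(x)}{2(1+2x)}$, where $\psi(x)=A_0+A_1x+A_2x^2$ and
$$A_0=4-\frac{\nu^2}{14},\qquad A_1=K+\frac2K-3-\frac{\nu^2}7,\qquad A_2=\nu\Big(1+\frac1K\Big).$$
By continuity this formula also holds at $\xi=1$.

*Positivity of $\psi$.* Suppose that $0<K<7$. Then
$$A_1+\nu=2K+\frac2K-3-\frac{K^2}7>0,$$
because $2K+2/K\ge4$ covers $K\le2$, and $2K-K^2/7\ge24/7$ covers $2\le K\le7$. Also $A_0\ge(1+K)/2$, so $4A_0A_2\ge8\nu>\nu^2$. Hence $\psi(x)\ge A_0-\nu x+A_2x^2>0$.

Suppose that $7\le K\le8$, so $-1\le\nu\le0$. Then $\psi$ is concave, $A_0\ge3$, $A_1\ge4-\nu$ and $A_2\ge\frac87\nu$. Hence $\psi(0)>0$ and $\psi(4)\ge19+\frac{100}7\nu>0$. ∎

### 3.2. Convergence of the PMM

In the PMM the errors enter the analogue of Lemma 3.1 to first order. A summation by parts removes this term, although the steps $t_k$ vary.

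**Theorem 3.3.** *Let $f$ be quadratic, $0<\rho<4/3$ and $\tau=\min\{\rho/2,\ 2-3\rho/2\}$. If (2) holds with $\sigma\le\tau^4/144$, then the PMM converges.*

*Proof.* We have $\tau\le t_k\le2-\tau$. Let $\mathcal U(q)$ be the minimizer of $f(u)+\frac12\|Mu-q\|^2$. This is an affine map with linear part $H^{-1}M^*$. In this proof we write
$$q_k=w_k-z_k,\qquad r_k=b_k-w_{k-1},\qquad \varepsilon_k=w_k-M\mathcal U(q_k),\qquad a_k=H^{-1}M^*r_k .$$
Since $o_k=q_{k-1}+r_k$, the update rules give
$$q_k=q_{k-1}+t_kr_k,\qquad \varepsilon_k=(1-t_k)\varepsilon_{k-1}+t_kMe_k,\qquad \tilde u_{k+1}-\tilde u_k=a_{k+1}+(t_k-1)a_k.\tag{8}$$

Step 1 gives $-C^*x_k\in\partial g(v_k)$, where $x_k=w_{k-1}-q_{k-1}-r_k$. Let $(q,r,\varepsilon)$ be the difference of two of the triples $(q_{k-1},r_k,\varepsilon_{k-1})$. One of the two may be replaced by $(q^*,0,0)$, where $q^*=Mu^*-z^*$ comes from a KKT point and satisfies $\mathcal U(q^*)=u^*$. With $w=MH^{-1}M^*q+\varepsilon$, monotonicity of $\partial g$ reads $\langle w+r,w-q-r\rangle\ge0$. Expanding it, we get
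$$\langle q,r\rangle+\|r\|^2+\mu\|H^{-1}M^*q\|^2\le\langle Sq,\varepsilon\rangle+\|\varepsilon\|^2,\tag{9}$$
where $S=2MH^{-1}M^*-I$ has norm at most one.

*The errors are square summable.* Apply (9) to consecutive triples and multiply by $2/t_k$. This gives
$$\|r_{k+1}\|^2-\|r_k\|^2+\frac\tau2\|r_{k+1}-r_k\|^2+2\tau\mu\|a_k\|^2\le2\langle Sr_k,\varepsilon_k-\varepsilon_{k-1}\rangle+\frac2\tau\|\varepsilon_k-\varepsilon_{k-1}\|^2 .$$
Sum over $1\le k\le N$ and use
$$\sum_{k=1}^N\langle Sr_k,\varepsilon_k-\varepsilon_{k-1}\rangle=\langle Sr_{N+1},\varepsilon_N\rangle-\langle Sr_1,\varepsilon_0\rangle-\sum_{k=1}^N\langle S(r_{k+1}-r_k),\varepsilon_k\rangle .$$
Young's inequality absorbs the terms in $r_{N+1}$ and $r_{k+1}-r_k$, and leaves
$$2\tau\mu\sum_{k=1}^N\|a_k\|^2\le c+\frac{11}\tau\sum_{k=1}^N\|\varepsilon_k\|^2 .$$
Let $\mathcal E_N^2=\sum_{k=1}^N\|e_k\|_H^2$. By (8), $\|\varepsilon_k\|\le(1-\tau)\|\varepsilon_{k-1}\|+2\|e_k\|_H$. Therefore
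$$\Big(\sum_{k=1}^N\|\varepsilon_k\|^2\Big)^{1/2}\le c+\frac2\tau\mathcal E_N,\qquad \Big(\mu\sum_{k=1}^N\|a_k\|^2\Big)^{1/2}\le c+\frac5{\tau^2}\mathcal E_N .$$
On the other hand, (2) and (8) give $\|e_k\|_H\le\sqrt{\sigma\mu}\,(\|e_{k-1}\|+\|a_k\|+\|a_{k-1}\|)$ for $k\ge2$. Thus
$$\mathcal E_N\le c+\sqrt\sigma\,(1+10\tau^{-2})\,\mathcal E_N\le c+\tfrac{11}{12}\mathcal E_N .$$
Hence $\{e_k\}$ and $\{\varepsilon_k\}$ are square summable.

*Convergence.* Apply (9) with $q=q_{k-1}-q^*$, and put $a=H^{-1}M^*q=\mathcal U(q_{k-1})-u^*$. Since $\varepsilon_{k-1}\in\operatorname{range}M$ and $M^*Sq=(2M^*M-H)a$, we have $|\langle Sq,\varepsilon_{k-1}\rangle|\le c\|a\|\|\varepsilon_{k-1}\|$. By Young's inequality and (8),
$$\|q_k-q^*\|^2+t_k(2-t_k)\|r_k\|^2+t_k\mu\|\mathcal U(q_{k-1})-u^*\|^2\le\|q_{k-1}-q^*\|^2+c\|\varepsilon_{k-1}\|^2 .$$
So $\|q_k-q^*\|$ converges for every KKT point, $r_k\to0$ and $\mathcal U(q_k)\to u^*$. It follows that $u_k\to u^*$, that $w_k,b_k\to Mu^*$, and that $M^*z_k\to M^*z^*$. As $x_k=z_{k-1}-r_k$, Lemma 2.1 applies to any cluster point of the bounded sequence $\{z_k\}$. We conclude as in Lemma 3.2. ∎

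## 4. Complexity results

### 4.1. The number of inner steps

We now show that the budgets obtained from (2) have the right size. The example consists of two slow, weakly damped oscillations of nearly equal frequency. The CG errors lock their phases and then feed energy into both. In this subsection $\rho=1$ when the method is the ADMM.

**Proposition 4.1.** *Consider the ADMM, or the PMM with $\rho\in(0,2)$. There is $\beta\in(0,\frac12]$, depending only on $\rho$, with the following property. If $m\ge1$,*
$$\ell\ge\beta^{-4}\mu\qquad\text{and}\qquad\cosh(m\varsigma)\le\beta\sqrt{\ell/\mu},\tag{10}$$
*then there are a problem in $\mathcal P(\mu,\ell,L)$, with $f=\frac\mu2\|\cdot\|^2$ on $\mathbb R^{m+1}$, and a starting point, for which the method with $m$ CG steps has $\|u_k\|\to\infty$.*

*Proof.* Decreasing $L$, we may assume equality in the second condition of (10). Put
$$\epsilon=\frac1{\cosh(m\varsigma)}\le\beta,\qquad\omega=\beta\epsilon,\qquad\theta=\omega^2=\frac\mu\ell .$$
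All constants in $\mathcal O(\cdot)$ below depend only on $\rho$, and $\beta$ is taken small in terms of them.

*Step 1: the problem.* Take $H$ and $E$ from Lemma 2.3. Since $HEE^*H\preceq H$ and $\theta H\succeq\mu I$, the matrix
$$B=\big(H-\mu I-(1-\theta)HEE^*H\big)^{1/2}$$
is well defined. It satisfies $E^*B^2E\preceq\theta I$.

Regard $\mathbb C^2\times\mathbb R^{m+1}$ as a real Euclidean space. Set $C=-I$, $d=0$ and
$$Mu=\big(\sqrt{1-\theta}\,E^*Hu,\ Bu\big),$$
so that $\mu I+M^*M=H$. Let $\omega_1=\omega(1+\frac5{12}\rho\epsilon)$ and $\omega_2=\omega(1-\frac5{12}\rho\epsilon)$. Define $g(v,v')=\frac12\|v'\|^2$ if $v\in e^{-i\omega_1}\mathbb R\times e^{-i\omega_2}\mathbb R$, and $g=+\infty$ otherwise. The origin is a KKT point.

The orthogonal projection $\Pi$ onto this product of lines satisfies $\overline{\Pi p}=\operatorname{Re}p+Dp$, where
$$D=\operatorname{diag}\Big(\frac{e^{2i\omega_j}-1}2\Big)=i\omega\Big(I+\frac5{12}\rho\epsilon J\Big)+\mathcal O(\omega^2),\qquad J=\operatorname{diag}(1,-1).$$

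*Step 2: the recursion.* In the ADMM, the last blocks of $z_k$ and $b_k$ coincide. In the PMM, we start with $w_0\in M(\operatorname{range}E)$ and with equal last blocks in $z_0$ and $w_0$. Then the last blocks of $z_{k-1}$, $w_{k-1}$ and $b_k$ coincide for all $k$. In both cases the last block of $o_k$ vanishes.

Let $\phi_k\in\mathbb R^2$ be the real part of the first block of $o_k$. Then $\tilde u_k=\sqrt{1-\theta}\,E\phi_k$. We choose $u_0=\tilde u_1$. By Lemma 2.3, $u_k=E(\phi_k+\varphi_k)/\sqrt{1-\theta}$, where $\varphi_1=-\theta\phi_1$ and
$$\varphi_{k+1}=-\theta\phi_{k+1}+\epsilon\Psi_\epsilon\big(\phi_k+\varphi_k-(1-\theta)\phi_{k+1}\big).\tag{11}$$

We now look only at first blocks. For the ADMM put $\zeta_k=z_k+b_k$, $\eta_k=0$, $t_k=1$ and $\iota=2$. For the PMM put $\zeta_k=w_k+i\operatorname{Im}z_k$, $\eta_k=\operatorname{Re}z_k$ and $\iota=1$. With $p_k=\zeta_k+\eta_k$, we have $b_k=\Pi p_k$ in the ADMM and $b_k=\Pi p_{k-1}$ in the PMM. Substitution in the update rules gives, for both methods,
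$$\phi_k=\operatorname{Re}(\zeta_{k-1}+\iota Dp_{k-1}),\qquad \zeta_k=\zeta_{k-1}+t_k(Dp_{k-1}+\varphi_k).\tag{12}$$
For the PMM we also have $\eta_k=(1-t_k)\eta_{k-1}+t_k\varphi_k$. The first blocks of $Mu_k-w_{k-1}$ and $Mu_k-b_k$ are, respectively,
$$\operatorname{Re}(Dp_{k-1})+\varphi_k\qquad\text{and}\qquad \varphi_k-\eta_{k-1}+i\operatorname{Im}(Dp_{k-1}).\tag{13}$$
Since $w_{k-1}\in M(\operatorname{range}E)$, their common last block has norm at most $\sqrt{\theta/(1-\theta)}$ times the norm of the first vector in (13).

We take $\eta_0=0$. The vector $\zeta_0\ne0$ is chosen in Step 5.

*Step 3: a priori estimates.* Fix $c_0>2\rho/(1-|1-\rho|)$. We claim that, for all $k\ge1$,
$$|\varphi_k|\le2\epsilon\omega|\zeta_{k-1}|,\qquad|\eta_{k-1}|\le c_0\epsilon\omega|\zeta_{k-1}|.\tag{14}$$
This holds for $k=1$, because $\theta=\beta\epsilon\omega$. Assume it for $k$. Then $Dp_{k-1}=i\omega\zeta_{k-1}+\mathcal O(\epsilon\omega|\zeta_{k-1}|)$. By (13), the fraction in the definition of $\gamma_k$ has numerator $\mathcal O(\epsilon\omega^2|\zeta_{k-1}|^2)$ and denominator $(1+\mathcal O(\epsilon))\omega^2|\zeta_{k-1}|^2$. Hence
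$$t_k=\rho+\mathcal O(\epsilon),\qquad \zeta_k-\zeta_{k-1}=i\rho\omega\zeta_{k-1}+\mathcal O(\epsilon\omega|\zeta_{k-1}|).$$
The bound on $\eta_k$ follows from the choice of $c_0$. By (12), the argument of $\Psi_\epsilon$ in (11) equals $\rho\omega\operatorname{Im}\zeta_k+\mathcal O(\epsilon\omega|\zeta_k|)$. Therefore
$$\varphi_{k+1}=\rho\epsilon\omega\big[\Psi_0(\operatorname{Im}\zeta_k)+\mathcal O(\beta|\zeta_k|)\big].\tag{15}$$
Since $\rho<2$ and $|\Psi_0(a)|\le|a|$, this proves (14) for $k+1$.

*Step 4: averaging.* We follow the classical method of Krylov and Bogoliubov. Put $\vartheta_k=\omega\sum_{j\le k}t_j$ and $X_k=e^{-i\vartheta_k}\zeta_k$. From (12), (15) and $\omega^2=\beta\epsilon\omega$ we obtain, for $k\ge1$,
$$X_{k+1}-X_k=\rho\epsilon(\vartheta_{k+1}-\vartheta_k)\big[V(\vartheta_k,X_k)+\mathcal O(\beta|X_k|)\big],$$
where
$$V(\vartheta,X)=\frac{5i}{12}JX+e^{-i\vartheta}\Psi_0\big(\operatorname{Im}(e^{i\vartheta}X)\big).$$
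The field $V$ is Lipschitz in $X$. In $\vartheta$ it is $2\pi$-periodic and Lipschitz with constant $\mathcal O(|X|)$.

Let $k'$ be the first index with $\vartheta_{k'}\ge\vartheta_k+2\pi$. Then $X_j=X_k+\mathcal O(\epsilon|X_k|)$ for $k\le j\le k'$. Comparing the Riemann sum with the integral, and writing $h=2\pi\rho\epsilon$, we get
$$X_{k'}=X_k+h\big[V_0(X_k)+\mathcal O(\beta|X_k|)\big],\qquad V_0(X)=\frac1{2\pi}\int_0^{2\pi}V(\vartheta,X)\,d\vartheta.\tag{16}$$

To compute $V_0$, write $X=(X^1,X^2)$ and use the coordinates
$$\alpha=\frac{X^1+iX^2}{2i},\qquad n=\frac{X^1-iX^2}{X^1+iX^2}.$$
Identify $a\in\mathbb R^2$ with $A=a_1+ia_2$. Then $\Psi_0(a)$ becomes $\frac12(\bar A-A^2/\bar A)$, and $\operatorname{Im}(e^{i\vartheta}X)$ becomes $A=\alpha e^{i\vartheta}+\overline{n\alpha}\,e^{-i\vartheta}$. For $|n|<1$ we expand $1/\bar A$ in a geometric series. The coefficients of $e^{i\vartheta}$ and $e^{-i\vartheta}$ in $\frac12(\bar A-A^2/\bar A)$ are then
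$$\frac\alpha2(n-2\bar n+n\bar n^2)\qquad\text{and}\qquad\frac{\bar\alpha}2(1-\bar n^2).$$
The first, divided by $2i$, is the contribution of $\Psi_0$ to the velocity of $\alpha$. The conjugate of the second, divided by $2i$, is its contribution to the velocity of $n\alpha$. The matrix $J$ interchanges $\alpha$ and $n\alpha$. So along $V_0$ these two coordinates have velocities $\alpha G(n)$ and $\frac\alpha{4i}(-\frac23-n^2)$, where
$$G(n)=\frac1{4i}\Big(-\frac23n-2\bar n+n\bar n^2\Big).$$
For $|n|\le\frac23$, equation (16) thus becomes
$$\alpha'=\alpha\big(1+h[G(n)+\mathcal O(\beta)]\big),\qquad n'=n+h\big[N(n)+\mathcal O(\beta)\big],\tag{17}$$
with
$$N(n)=\frac1{4i}\Big(-\frac23-\frac13n^2+2|n|^2-|n|^4\Big).$$

*Step 5: an expanding invariant cone.* At $n_*=i/\sqrt3$ we have $N(n_*)=0$, $G(n_*)=\frac1{4\sqrt3}>\frac18$, and
$$N(n_*+\nu)=-\frac{\operatorname{Re}\nu+5i\operatorname{Im}\nu}{6\sqrt3}+\mathcal O(|\nu|^2).$$
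Fix an absolute radius $r>0$ such that, on the disc $|n-n_*|\le r$, we have $|n|\le\frac23$, $\operatorname{Re}G\ge\frac18$, and the remainder above is at most $|\nu|/25$. For $n$ in this disc and $\beta$ small, (17) gives
$$|n'-n_*|\le\Big(1-\frac h{20}\Big)r+\mathcal O(\beta h)\le r,\qquad|\alpha'|\ge\Big(1+\frac h{10}\Big)|\alpha| .$$

Choose $\zeta_0$ with $n=n_*$. Then $X_1$ has $n=n_*+\mathcal O(\omega)$, which lies in the disc. By induction over successive periods, $|X_k|\to\infty$. Since $|A|\ge(1-|n|)|\alpha|$ for every $\vartheta$, the norm $|\operatorname{Re}\zeta_k|$ is at least a fixed multiple of $|\zeta_k|$. Finally, $\phi_k+\varphi_k=\operatorname{Re}\zeta_{k-1}+\mathcal O(\omega|\zeta_{k-1}|)$, and so $\|u_k\|\to\infty$. ∎

Let $m^*=m^*(\mu,\ell,L)$ be the least positive integer with the following property: for every $m\ge m^*$, the method with $m$ CG steps converges on every problem in $\mathcal P(\mu,\ell,L)$, from every admissible starting point.

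**Theorem 4.1.** *Consider the ADMM, or the PMM with $0<\rho<4/3$. There are $c_1,c_2>0$, depending only on $\rho$, such that for all $0<\mu\le\ell<L$,*
$$m^*\ge c_1\sqrt\kappa\qquad\text{and}\qquad\Big|\,m^*-\frac{\log(\ell/\mu)}{2\varsigma}\Big|\le c_2\sqrt\kappa .$$
*In particular, $m^*\asymp\sqrt\kappa\,\big(1+\log(\ell/\mu)\big)$ for $\kappa\ge2$. The lower bounds already hold for problems with $f=\frac\mu2\|\cdot\|^2$.*

*Proof.* Let $\sigma=\frac12$ for the ADMM and $\sigma=\tau^4/144$ for the PMM. Put
$$m_1=\Big\lceil\frac{\sqrt\kappa}2\Big\rceil,\qquad m_2=\Big\lceil\frac1{2\varsigma}\log\frac{4\ell}{\sigma\mu}\Big\rceil .$$
For $m\ge m_1+m_2$, the factor in Lemma 2.2 is at most $4\ell e^{-2m_2\varsigma}\le\sigma\mu$, so (2) holds. By Theorems 3.1 and 3.3, $m^*\le m_1+m_2$. Since $1/\varsigma\le\sqrt\kappa/2$, this is the upper bound.

If $\ell\ge\beta^{-4}\mu$, then (10) holds for every $m\ge1$ with $e^{m\varsigma}\le\beta\sqrt{\ell/\mu}$. Hence
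$$m^*\ge\frac{\log(\ell/\mu)}{2\varsigma}-\frac{\log(1/\beta)}{\varsigma}.$$
If $\ell<\beta^{-4}\mu$, then $\log(\ell/\mu)/(2\varsigma)\le\sqrt\kappa\log(1/\beta)$. In both cases the second estimate of the theorem follows.

Finally, suppose that $1\le m\le\beta^2\sqrt\kappa/3$, and put $\ell'=\beta^{-4}\ell$. Then $\ell'\le L/9$, and the value of $\varsigma$ for the interval $[\ell',L]$ is
$$\varsigma'=2\operatorname{artanh}\sqrt{\ell'/L}\le3\sqrt{\ell'/L}\le1/m .$$
Thus $\cosh(m\varsigma')<2\le\beta\sqrt{\ell'/\mu}$. Proposition 4.1 gives a divergent instance in $\mathcal P(\mu,\ell',L)\subset\mathcal P(\mu,\ell,L)$. Hence $m^*\ge\beta^2\sqrt\kappa/3$. ∎

### 4.2. The number of outer iterations

As in [15], we measure accuracy by the KKT residuals. The following bounds hold at every iterate.

**Theorem 4.2.** *Assume the hypotheses of Theorem 3.1. Let $d_0$ be the distance from $p_0$ to the set of points $p^*$, and put*
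$$\Theta=2d_0^2+\frac{10+8\|M\|^2/\mu}{2-3\sigma}R_1^2 .$$
*Then, for all $k\ge1$,*
$$0\in\partial g(v_{k-1})+C^*z_{k-1},\qquad 0\in\partial_{\delta_k}f(u_k)+M^*y_k,$$
*and*
$$\|Mu_k+Cv_{k-1}-d\|^2\le\frac{2\Theta}k,\qquad\|y_k-z_{k-1}\|^2+2\delta_k\le\frac\Theta k .$$

*Proof.* The inclusions were established in Section 3. Summing (4) and using Theorem 3.1, we get $kR_k^2\le\sum_jR_j^2\le\Theta$. The two left-hand sides are $\|r_k+Me_k\|^2\le2R_k^2$ and $R_k^2$. ∎

**Theorem 4.3.** *Let $f$ be quadratic, $g$ polyhedral and $C$ injective. Under the hypotheses of Theorem 3.1 or Theorem 3.2, the ADMM iterates $u_k$ converge to $u^*$ R-linearly.*

*Proof.* The vector $v_{k-1}$ minimizes $g(v)+\frac12\|p_{k-1}+Cv-d\|^2$. Hence $r_k=\mathcal R(p_{k-1})$ for a piecewise affine map $\mathcal R$ whose zeros are the points $p^*$. By Robinson's theorem [17], such a map satisfies
$$\operatorname{dist}(p,\mathcal R^{-1}(0))\le c\|\mathcal R(p)\|$$
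whenever $\|\mathcal R(p)\|$ is small enough.

Estimate (6) holds under either set of hypotheses. Put $W_k=R_k^2+\mu\|u_k-u^*\|^2$ and $\Sigma_j=\sum_{k\ge j}W_k$. Sum (4) over $k\ge j$, with $p^*$ nearest to $p_{j-1}$. For large $j$ this gives
$$\Sigma_j\le c\big(\|r_j\|^2+\|u_{j-1}-\tilde u_j\|^2\big)\le c'(W_{j-1}+W_j).$$
Thus $\Sigma_{j+1}\le c'(\Sigma_{j-1}-\Sigma_{j+1})$, that is, $\Sigma_{j+1}\le\frac{c'}{1+c'}\Sigma_{j-1}$. ∎

## 5. Applications

### 5.1. TV denoising

The model considered in [15] is
$$\min_{u,v}\ \Big\{\tfrac12\|u-u^{\rm obs}\|^2+\zeta\|v\|_1\ :\ \nabla u-v=0\Big\}.$$
With penalty $\lambda$ we have $H=I+\lambda\nabla^*\nabla$, so we can take $\mu=\ell=1$ and $L=1+8\lambda$. Theorem 3.2, condition (5) and Theorem 4.3 give the following.

**Corollary 5.1.** *For every image, every $\zeta>0$ and every starting point, the ADMM with $m\ge1$ CG steps converges R-linearly to the denoised image if $\lambda\le1$, or if $m\ge\sqrt{3\lambda}$.*

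The case $\lambda=1$, $m=1$ is the setting of the unrelaxed single-step ADMM experiment in [15]. Convergence also holds for isotropic TV, since Theorems 3.1 and 3.2 allow any convex $g$. For the PMM with $\rho<4/3$, Theorem 3.3 gives a number of CG steps that is independent of the image, of its size and of $\zeta$.

Some cases remain open. The constant in Theorem 3.3 does not reach $m=1$ for the PMM on this problem, and the theorem does not cover $\rho\ge4/3$. The lower bound of Theorem 4.1 is a worst case over $M$ and $g$, and we do not claim that TV attains it.

### 5.2. Other data terms and inner solvers

Theorem 3.1 does not require $f$ to be quadratic or smooth. Let $f=f_1+f_2$ be $\mu$-strongly convex, where $f_1$ is convex with $L_1$-Lipschitz gradient and $f_2$ is closed and convex with a simple proximal map. For example, $f_2$ may encode bounds on the pixel values. Put $L=L_1+\|M\|^2$.

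By [2], $m$ steps of FISTA on $F_k$ started at $u_{k-1}$ give $\delta_k\le2L\|u_{k-1}-\tilde u_k\|^2/(m+1)^2$. Hence the ADMM converges, with the bounds of Theorem 4.2, as soon as $(m+1)^2>6L/\mu$.

Finally, CG with a fixed preconditioner $P\succ0$ is ordinary CG in the variable $P^{1/2}u$. Our results therefore apply to it, with $\mu,\ell,L$ defined by $Q\succeq\mu P$ and $\ell P\preceq H\preceq LP$.
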